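# How Many Spikes Does It Take to See the Phase of a Quadratic Subunit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional spike-triggered covariance (STC) analysis estimates the filter shared by a neuron's subunits. However, the pooling that makes a neuron tolerant to position also hides the Fourier phase of this filter, and hence its shape. Here we ask how many spikes are needed to recover it. We study one type of quadratic subunit driven by Gaussian white noise of width $n$, using independent samples from the spike-triggered ensemble. The pooling weights are smooth, have norm of order one, and cover a fixed fraction of the stimulus. The filter has radius $r=n^\gamma$ with $0<\gamma<1/2$, and its amplitude spectrum is close to a fixed positive function. In this regime we find the exact limit of the best worst-case squared correlation between the estimated and true filters, up to shift. In one spatial dimension, recovery takes of order $n^2$ spikes, the number of entries in an unconstrained STC matrix. In two dimensions it takes of order $n^2\log r$, only a logarithm more than the number of pixels. A closed-form phase estimate, combined with a fixed filter, comes arbitrarily close to both limits. Finally, we show that when the spectrum has two separated lobes, no polynomial number of spikes distinguishes an even subunit from an odd one.

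## 1 Introduction

A major reason for fitting encoding models is to learn what a neuron's inputs look like. Subunit models are attractive for this purpose because they explain the many STC axes of a visual neuron by shifted copies of a few small filters [2, 3]. Wu, Park and Pillow [1] showed that quadratic subunits can be estimated from a convolutional decomposition of the spike-triggered moments. They also proved that, for one subunit type with nonvanishing Fourier coefficients, the decomposition is unique up to shift and scale.

However, uniqueness does not tell us how long to record. If quadratic subunits are pooled uniformly over all positions, Parseval's identity shows that their summed energy depends only on the amplitude spectrum of the filter. All information about its phase therefore comes from spatial variation in the pooling weights. For wide, smooth pooling, such as the profile used for initialization in [1], this variation is small.

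Related problems arise in imaging. The same matrix is the second moment in multireference alignment, where an aperiodic distribution of shifts permits recovery [5]. In two dimensions, amplitude alone determines a generic finite filter up to sign, shift and reflection [6], although the inversion can be badly conditioned [7]. The closest statistical results we know concern synchronization on grids, where the data are noisy differences between neighboring sites. Abbe *et al* [10] show that, for real-valued differences, the least-squares error grows linearly with grid width in one dimension and logarithmically in two. They also show that distant phases on the planar grid cannot be recovered at fixed noise. These results do not give the optimal accuracy of a filter estimated from spikes.

Here we determine that accuracy exactly, in the limit of wide pooling, for one subunit type with a positive amplitude spectrum. The result is a learning curve that bounds the worst-case performance of every estimator, including maximum likelihood with any smoothing prior. We also give a non-iterative estimator that approaches the curve.

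Several ingredients are classical. Reading phase differences from near-diagonal Fourier correlations is due to Knox and Thompson [8], and integrating them by least squares is standard in wavefront sensing [9]. Our converse combines local asymptotic normality [13] with the logarithmic deformations used in proofs of the Mermin–Wagner theorem [11, 12].

## 2 Subunit Model

The stimulus $\mathbf x$ is standard Gaussian white noise on $\{0,\dots,n-1\}^D$, with $D\in\{1,2\}$ and $d=n^D$ pixels. Let $\mathbf k$ be a real filter, $\mathbf k^u$ its shift to position $u$, and $\mathbf w$ the pooling weights. The quadratic subunit model of [1] has spike rate

$$\lambda(\mathbf x)=\exp\big(\tfrac12\mathbf x^\top C\mathbf x+b^\top\mathbf x+a\big),\tag{1}$$

where

$$C=\sum_u w_u\,\mathbf k^u(\mathbf k^u)^\top,\qquad b=\sum_u w_u\,\mathbf k^u.\tag{2}$$

The spike-triggered ensemble is $\mathcal N(\Sigma b,\Sigma)$ with $\Sigma=(I-C)^{-1}$. Our data $X$ are $N$ independent samples from this ensemble, one per spike. Up to a constant, their log-likelihood is the expected log-likelihood of [1, 4], maximized over $a$.

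We write $\tilde k(\omega)=\sum_p k_pe^{-ip\cdot\omega}$. Frequencies and their differences lie in the torus $[-\pi,\pi)^D$, and integrals without limits use its uniform probability measure. In the frequency domain, (2) becomes the element-wise product found in [1]:

$$\tilde C(\omega,\nu)=\tilde w(\omega-\nu)\,\tilde k(\omega)\overline{\tilde k(\nu)},\qquad \tilde b=\tilde w\,\tilde k.\tag{3}$$

Under the ensemble, for a symmetric matrix $\Delta$ and a vector $\beta$,

$$\operatorname{Var}\big(\tfrac12\mathbf x^\top\Delta\mathbf x+\beta^\top\mathbf x\big)=\tfrac12\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F^2+\|\Sigma^{1/2}(\Delta\Sigma b+\beta)\|^2.\tag{4}$$

This is the Hessian of the log-normalizer. Hence, among models with $\|C\|_{\rm op}\le1/2$ and bounded $\|b\|$, the Kullback–Leibler divergence per spike satisfies

$$\mathrm{KL}=O\big(\|C-C'\|_F^2+\|b-b'\|^2\big).\tag{5}$$

Shifts of the filter are equivalent, so we compare real unit-norm filters on $\mathbb Z^D$ by
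$$\rho(\mathbf g,\mathbf k)=\max_{s\in\mathbb Z^D}|\langle\mathbf g,\mathbf k^s\rangle|.$$
We also allow Fourier transforms as the arguments of $\rho$.

## 3 Estimator for the Subunit Phase

If $\mathbf k$ is finite and $\tilde k$ has no zeros, we can write

$$\tilde k(\omega)=\pm\sqrt{Q(\omega)}\;e^{i\theta(\omega)-is\cdot\omega},\tag{6}$$

where $Q=|\tilde k|^2$, $s\in\mathbb Z^D$, and $\theta$ is smooth, periodic and odd. For a filter supported on $|p|_\infty\le r$, we estimate $\theta$ in three steps. None of them requires knowledge of $\mathbf w$ or $Q$.

**Moment-based estimate of $C$**

Let $S$ be the centered scatter matrix of the data. We use the unbiased version of the moment-based estimate in [1, 4]:

$$\hat C=I-(N-d-2)S^{-1}.\tag{7}$$

**Slices near the Fourier diagonal**

Let $\mathcal Y$ be the set of points of $2\pi\mathbb Z^D$ in a fixed ball about the origin. For $y\in\mathcal Y$, with matrix indices taken modulo $n$, define

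$$T_y(\omega)=n^{-D/2}\sum_{|j|_\infty\le2r}\sum_q\hat C_{q+j,q}\,e^{-iy\cdot(q+j/2)/n-ij\cdot\omega},\qquad \hat\mu_y=\int T_y.\tag{8}$$

Each $T_y$ is even, because $\hat C$ is symmetric. By (3),

$$\mathbb E\,T_y(\omega)=\mu_y\,\tilde k\big(\omega+\tfrac y{2n}\big)\overline{\tilde k\big(\omega-\tfrac y{2n}\big)},\qquad \mu_y=n^{-D/2}\tilde w(y/n).\tag{9}$$

The argument of a slice thus measures a phase difference. We combine the slices as

$$P=\frac{\sum_y\operatorname{Re}(\overline{\hat\mu_y}T_y)}{\sum_y|\hat\mu_y|^2},\qquad G=n\sum_y y\operatorname{Im}(\overline{\hat\mu_y}T_y),\qquad \hat J=\sum_y|\hat\mu_y|^2yy^\top.\tag{10}$$

**Integration of the phase gradient**

We will see that $P$ estimates $Q$, and that $G/P$ estimates $\hat J\nabla\theta$ up to a constant. For a vector field $F=\sum_jF_je^{ij\cdot\omega}$ and a positive definite matrix $J$, set

$$\mathcal I_JF=\sum_{j\ne0}\frac{j\cdot F_j}{i\,j^\top Jj}\,e^{ij\cdot\omega},\qquad\text{and define}\qquad \hat\theta=\mathcal I_{\hat J}(G/P).\tag{11}$$

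We put $\hat\theta=0$ if $\hat J$ is singular or $P$ is not positive. Note that $\mathcal I_J(J\nabla\theta+\text{const})=\theta$. The operator $\mathcal I_J$ is convolution with the gradient $\Gamma$ of a Green's function on the torus. Since $|\Gamma(\xi)|=O(|\xi|^{1-D})$, it is bounded on $L^1$.

## 4 Recoverability

We now let $n\to\infty$ under three assumptions.

**Assumption 1.** *The pooling weights are $w_u=n^{-D/2}W((u-c)/n)$. The profile $W\ne0$ is fixed, smooth and compactly supported in $(0,1)^D$. The offset $c\in\mathbb R^D$ is unknown, with $|c|\le r$.*

This scaling keeps the variance of the log firing rate of order one. The weights may have either sign.

**Assumption 2.** *The filter has unit norm and is supported on $|p|_\infty\le r=\lfloor n^\gamma\rfloor$, with $0<\gamma<1/2$. Its amplitude satisfies $\big\||\tilde k|-A\big\|_\infty\le\epsilon_n$, where $1/n\le\epsilon_n\to0$ and $A$ is a fixed, smooth, even, positive function with $\int A^2=1$.*

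No further condition is placed on the phase.

**Assumption 3.** *For some $\alpha\in(0,\infty)$, we have $N/n^2\to\alpha$ if $D=1$, and $N/(n^2\log r)\to\alpha$ if $D=2$.*

The answer depends on the pooling only through its gradient. Define

$$J=\int_{(0,1)^D}\nabla W\,\nabla W^\top dx,\qquad V(\omega)=\frac{2\pi}{\alpha\,(\det J)^{1/D}A(\omega)^4}.\tag{12}$$

For $D=1$, let $B$ be a Brownian motion, and let $\eta$ be the odd function given on $[0,\pi]$ by

$$\eta(\omega)=\int_0^\omega\sqrt V\,dB-\frac\omega\pi\int_0^\pi\sqrt V\,dB.\tag{13}$$

**Theorem.** *Under Assumptions 1–3,*

$$\lim_{n\to\infty}\ \sup_{\hat{\mathbf k}}\ \inf_{\mathbf k,c}\ \mathbb E\,\rho(\hat{\mathbf k},\mathbf k)^2=R_D,\tag{14}$$

*where the supremum is over all estimators, including those that know $A$ and $W$, and*

$$R_1=\sup_{\|\mathbf g\|=1}\mathbb E\,\rho(\tilde g,Ae^{i\eta})^2,\qquad R_2=\int A^2e^{-V}.$$

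*For every $\varepsilon>0$, there are a set $\mathcal Y$ and a fixed unit-norm filter $\mathbf g$ such that the estimator $\tilde g\,e^{i\hat\theta}$ achieves at least $R_D-\varepsilon$ for all large $n$. For $D=2$ one can take $\tilde g\propto Ae^{-V/2}$. In both dimensions, $R_D\to0$ as $\alpha\to0$ and $R_D\to1$ as $\alpha\to\infty$.*

Spikes can always be discarded, so the limit is zero when $N$ is of smaller order than in Assumption 3, and one when it is of larger order.

We first record some facts used in both halves of the proof. Write $O(n^{-\infty})$ for a quantity smaller than every power of $1/n$. If $\widehat W$ is the continuous Fourier transform of $W$, Poisson summation gives, uniformly in $c$ and $\xi\in[-\pi,\pi)^D$,

$$\tilde w(\xi)=n^{D/2}\,\widehat W(n\xi)\,e^{-ic\cdot\xi}+O(n^{-\infty}).\tag{15}$$

Since $\widehat W$ decays rapidly,

$$\int|\tilde w|^2\xi\xi^\top=\frac{J}{n^2}+O(n^{-\infty}),\qquad \int|\tilde w|^2|\xi|^4=O(n^{-4}),\qquad \int|\tilde w|\,|\xi|=O(n^{-1-D/2}).\tag{16}$$

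Also $\|b\|=O(1)$ and $\|C\|_{\rm op}\le\|\mathbf w\|_\infty\|\tilde k\|_\infty^2\to0$, so $\|\Sigma-I\|_{\rm op}\to0$. Finally, $d/N\to0$.

### 4.1 Attaining the Learning Curve

*Proof of attainability.* Take any sequence $(\mathbf k,c)$ allowed by the assumptions. Put $J_0=\sum_{y\in\mathcal Y}|\widehat W(y)|^2yy^\top$. By Parseval's identity, $J_0\to J$ as $\mathcal Y$ grows. Fix $\mathcal Y$ with $J_0$ positive definite. Let $V_0$ be (12) with $J_0$ in place of $J$, and write $\mathcal I=\mathcal I_{J_0}$.

**Linearization.** Let $Z_y=T_y-\mathbb ET_y$. By Lemma 3 (in the appendix), each of its $O(r^D)$ coefficients has variance $O(1/N)$. Hence $\|Z_y\|_2=O_P(r/n)$.

Bernstein's inequality bounds the first and second derivatives of $\tilde k$ by $O(r)$ and $O(r^2)$. In particular, $s$ and $\nabla\theta$ in (6) are $O(r)$. Expanding (9) gives

$$T_y=\mu_yQ\Big(1+\frac in\,y\cdot(\nabla\theta-s)\Big)+Z_y+O(r^2/n^2).\tag{17}$$

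Thus $\hat\mu_y-\mu_y$, $\hat J-J_0$ and $\|P-Q\|_2$ are all $O_P(r/n)$. As $P-Q$ has $O(r^D)$ coefficients, $\|P-Q\|_\infty=O_P(r^2/n)=o_P(1)$. Multiplying (17) by $\overline{\hat\mu_y}$ and summing, we obtain in $L^2$

$$G=Q\,(J_0\nabla\theta+e)+\zeta+O_P(r^2/n),\qquad \zeta=n\sum_y y\operatorname{Im}(\overline{\mu_y}Z_y).\tag{18}$$

Here $e=O_P(r)$ is a random vector that does not depend on $\omega$. It collects the contributions of $s$ and $\hat\mu_y-\mu_y$.

Since $\|G\|_2=O_P(r)$, replacing $\hat J$ by $J_0$ in (11) changes $\hat\theta$ by $O_P(r^2/n)$ in $L^2$. By Cauchy–Schwarz, $\|G/P-G/Q\|_1=O_P(r^2/n)$ as well. Therefore
$$\|\hat\theta-\theta-\mathcal I(\zeta/Q)\|_1=o_P(1).$$

**The noise.** Let $f$ be a deterministic, real, even, integrable vector field with Fourier coefficients $f_j$. By (8), $\int f\cdot\zeta=\operatorname{Tr}H(\hat C-C)$, where

$$H_{q+j,q}=-i\,n^{1-D/2}\sum_y(y\cdot f_j)\,\overline{\mu_y}\,e^{-iy\cdot(q+j/2)/n}\qquad(|j|_\infty\le2r)$$

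and all other entries vanish. This matrix is real and symmetric, and the exponentials are orthogonal in $q$. Lemma 3 shows that $\int f\cdot\zeta$ is centered, with

$$\operatorname{Var}\int f\cdot\zeta=(2+o(1))\,\frac{n^2}N\sum_{|j|_\infty\le2r}f_j^\top J_0f_j.\tag{19}$$

It is asymptotically normal whenever this variance stays bounded.

For a bounded even function $\varphi$, (19) bounds the second moment of each Fourier coefficient of $\varphi\zeta$ by $O(\|\varphi\|_\infty^2n^2/N)$. The sum of these second moments is $\mathbb E\|\varphi\zeta\|_2^2=O(\|\varphi\|_\infty^2r^Dn^2/N)$. Using the first bound for $|j|\le r$ and the second for $|j|>r$,

$$\mathbb E\|\mathcal I(\varphi\zeta)\|_2^2=O\Big(\|\varphi\|_\infty^2\,\frac{n^2}N\Big[\sum_{0<|j|\le r}|j|^{-2}+r^{D-2}\Big]\Big)=O(\|\varphi\|_\infty^2).$$

Taking $\varphi=1/Q-1/A^2$ lets us replace $Q$ by $A^2$. Now $\rho$ is Lipschitz in each argument, and $\|e^{i\vartheta}-e^{i\vartheta'}\|_2^2\le2\|\vartheta-\vartheta'\|_1$. Hence, for every unit filter $\mathbf g$,

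$$\rho(\tilde ge^{i\hat\theta},\tilde k)=\rho(\tilde g,Ae^{-i\eta_n})+o_P(1),\qquad \eta_n=\mathcal I(\zeta/A^2).\tag{20}$$

**One dimension.** By (19), the integrals of $\zeta$ against finitely many fixed $L^2$ functions on $[0,\pi]$ converge jointly in law to those of $\sqrt{2\pi J_0/\alpha}\,dB$. The operator $\mathcal I$ subtracts the mean, integrates from zero, and divides by $J_0$. So the Fourier coefficients of $\eta_n$ converge jointly to those of $\sqrt{J/J_0}\,\eta$.

The $j$-th coefficient has second moment $O(j^{-2})$ uniformly in $n$, so convergence in law holds in $L^2$. Since $\eta$ and $-\eta$ have the same law, the mean square of (20) tends to
$$\mathbb E\,\rho\big(\tilde g,Ae^{i\sqrt{J/J_0}\,\eta}\big)^2.$$
Choosing $\mathbf g$ nearly optimal and $\mathcal Y$ large brings this arbitrarily close to $R_1$.

**Two dimensions.** Since $\zeta/A^2$ is even, $\eta_n(\omega)=\int f\cdot\zeta$ with

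$$f=\Gamma_\omega/A^2,\qquad \Gamma_\omega(\nu)=\tfrac12\big[\Gamma(\omega-\nu)+\Gamma(\omega+\nu)\big].$$

The function $A$ is smooth and even, and $|\Gamma(\xi)|=O(1/|\xi|)$. Thus $f-\Gamma_\omega/A(\omega)^2$ is uniformly bounded, and its contribution to $\eta_n(\omega)$ has variance $O(1/\log r)$. The coefficients of $\Gamma_\omega$ are $j\sin(j\cdot\omega)/(j^\top J_0j)$, so for $\Gamma_\omega$ the sum in (19) is

$$\sum_{0<|j|_\infty\le2r}\frac{1-\cos(2j\cdot\omega)}{2\,j^\top J_0j}=\frac{\pi\log r}{\sqrt{\det J_0}}+\text{a function bounded in }L^2.$$

It follows that $\operatorname{Var}\eta_n(\omega)$ is uniformly bounded and tends to $V_0(\omega)$ in measure. By asymptotic normality, $\mathbb Ee^{-i\eta_n}\to e^{-V_0/2}$ in measure. Take $\tilde g=Ae^{-V/2}/\sqrt{R_2}$ and use the zero shift in (20). Then

$$\liminf_n\mathbb E\rho\ \ge\ R_2^{-1/2}\int A^2e^{-(V+V_0)/2}.$$

The right side tends to $\sqrt{R_2}$ as $\mathcal Y$ grows, and $\mathbb E\rho^2\ge(\mathbb E\rho)^2$. $\square$

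The proof also shows that $P\to A^2$ uniformly and $\hat J\to J_0$, in probability. In two dimensions, substituting these estimates into $Ae^{-V/2}$ and normalizing therefore approaches $R_2$ with no knowledge of $A$ or $W$. In either dimension, the simpler estimator $\sqrt P\,e^{i\hat\theta}$ achieves $1-O(1/\alpha)$.

### 4.2 Optimality of the Learning Curve

We control the maximum over shifts with a moment bound. For an integer $p\ge2$, let $\mathcal H=\{\omega_1+\dots+\omega_{2p}=0\}$, with its uniform probability measure. For any unit filter $\mathbf g$ and any continuous odd $\vartheta$,

$$\rho(\tilde g,Ae^{i\vartheta})^{2p}\le\int_{\mathcal H}\prod_{l=1}^{2p}\overline{\tilde g(\omega_l)}\,A(\omega_l)\,e^{i\vartheta(\omega_l)},\qquad \int_{\mathcal H}\prod_{l=1}^{2p}|\tilde g(\omega_l)|^{2-1/p}\le1.\tag{21}$$

Indeed, the first integral is the sum over all shifts of the $2p$-th power of the inner product. The second bound is Young's convolution inequality.

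**A random filter.** Fix $\delta\in(0,1/2)$, put $r_0=r^{1-\delta}$, and let $M$ be a large integer. Draw $c\sim\mathcal N(0,rI)$ and, independently,

$$\theta(\omega)=\log r\sum_j\frac{z_j\sin(j\cdot\omega)}{|j|\,(1+|j|/r_0)^M}.\tag{22}$$

The $z_j$ are independent standard normals, and the sum contains one index from each pair $\pm j\ne0$. Let $\mathbf k_\theta$ have transform $Ae^{i\theta}$. This filter need not be finite, so we extend the white-noise stimulus to $\mathbb Z^D$. The model remains well defined because only finitely many $w_u$ are nonzero.

For $1\le q<M$, each derivative of $\theta$ of order $q$ is Gaussian at every point, with standard deviation $O(r_0^q\log r)$. By the chain rule, the derivatives of $Ae^{i\theta}$ of order $M-1$ have expected $L^2$ norm $O((r_0\log r)^{M-1})$. Parseval's identity and Cauchy–Schwarz give

$$\mathbb E\sum_{|u|_\infty>r}|(\mathbf k_\theta)_u|=O\big(r\,(r^{-\delta}\log r)^{M-1}\big)=o(n^{-3})$$

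once $M$ is large enough.

So, with probability tending to one, $|c|\le r$, and truncating and normalizing $\mathbf k_\theta$ changes its transform by $O(n^{-3})$ uniformly. The resulting filter satisfies Assumption 2. By (3), (5) and Pinsker's inequality, the law of the data changes by $o(1)$ in total variation. Hence every estimator satisfies

$$\inf_{\mathbf k,c}\mathbb E\,\rho(\hat{\mathbf k},\mathbf k)^2\le\mathbb E\,\rho(\hat{\mathbf k},\mathbf k_\theta)^2+o(1),\tag{23}$$

where the right side averages over $(\theta,c,X)$ in the untruncated model.

**Deformations.** Consider finitely many pairs $(h_l,v_l)$, $l=1,\dots,m$. Each $h_l$ is a smooth odd change of phase, which may depend on $n$. Each $v_l$ is a fixed change of offset. Call the family *admissible* if:

1. $h_l(\omega)=v_l\cdot\omega$ on a fixed neighborhood of zero.
2. $\|\nabla^qh_l\|_\infty=O(r_0^q)$ and $\|\nabla^qh_l\|_2=O(r_0^{q-1})$ for every $q\ge1$.
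3. $\dfrac N{2n^2}\displaystyle\int A^4\,(\nabla h_l-v_l)^\top J\,(\nabla h_{l'}-v_{l'})\to\mathbf 1\{l=l'\}$.

The next lemma, proved in the appendix, says that the data leave a standard Gaussian uncertainty along these directions.

**Lemma 1.** *Let the family be admissible, and let $z\sim\mathcal N(0,I_m)$. Let $\Psi(X,\vartheta)$ and $\Psi^*(X)$ be uniformly bounded real functions, possibly depending on $n$. Suppose that*
$$\mathbb E_z\Psi\Big(X,\vartheta+\sum_lz_lh_l\Big)\le\Psi^*(X)$$
*for every $X$ and every continuous odd $\vartheta$. Then $\mathbb E\Psi(X,\theta)\le\mathbb E\Psi^*(X)+o(1)$.*

*Proof of optimality.* We bound the right side of (23).

**One dimension.** Choose an orthonormal basis $(f_l)$ of $L^2([0,\pi],d\omega/V)$ consisting of smooth functions compactly supported in $(0,\pi)$. Extend them evenly and set

$$v_l=-\frac1\pi\int_0^\pi f_l\,d\nu,\qquad h_l(\omega)=\int_0^\omega f_l\,d\nu+v_l\,\omega.$$

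The first $m$ pairs are admissible, since $h_l'-v_l=f_l$. Expanding $dB$ in the basis $f_l/\sqrt V$ shows that $\eta=\sum_lz_lh_l$, with convergence in mean square in $L^2$.

Apply Lemma 1 to $\Psi=\rho(\hat{\mathbf k},\mathbf k_\vartheta)^2$. The factor $e^{i\vartheta}$ can be moved into the first argument of $\rho$, so we may take $\Psi^*$ to be the constant

$$\sup_{\|\mathbf g\|=1}\mathbb E\,\rho\big(\tilde g,Ae^{i\sum_{l\le m}z_lh_l}\big)^2\ \le\ R_1+2\|A\|_\infty\,\mathbb E\Big\|\sum_{l>m}z_lh_l\Big\|_2.$$

Letting $m\to\infty$ proves the bound.

**Two dimensions.** Let $\varphi$ be smooth, equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[1,\infty)$, with $E_\varphi=\int_{\mathbb R}\varphi'(x)^2dx\le1+2\delta$. Define

$$\chi(\xi)=\varphi\Big(\frac{\log(1/|J^{-1/2}\xi|)}{\log r_0}\Big),\qquad \kappa=\frac{1-\delta}{E_\varphi}.$$

This bump equals one within distance of order $1/r_0$ from the origin, and its support has radius $O(r_0^{-\delta})$. Its derivatives of order $q\ge1$ are $O(|\xi|^{-q}/\log r_0)$. Polar coordinates for $J^{-1/2}\xi$ give

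$$\int\nabla\chi^\top J\,\nabla\chi=\frac{\sqrt{\det J}}{2\pi\kappa\log r}.$$

At almost every point of $\mathcal H$, the $4p$ frequencies $\pm\omega_l$ are distinct and nonzero. At such a point, put $v_l=0$ and

$$h_l=\sqrt{\kappa V(\omega_l)}\,\big[\chi(\cdot-\omega_l)-\chi(\cdot+\omega_l)\big].$$

The bumps have disjoint supports for large $n$. The preceding estimates and (12) show that the family is admissible.

Let $\tilde g$ now be the transform of the estimate $\hat{\mathbf k}(X)$, and put $\phi=\prod_l\overline{\tilde g(\omega_l)}$. For fixed $K$, Lemma 1 applies with

$$\Psi=\mathbf 1_{|\phi|\le K}\operatorname{Re}\big(\phi\,e^{i\sum_l\vartheta(\omega_l)}\big),\qquad \Psi^*=\mathbf 1_{|\phi|\le K}\,|\phi|\prod_le^{-\kappa V(\omega_l)/2}.$$

Multiply its conclusion by $\prod_lA(\omega_l)$ and integrate over $\mathcal H$. The error tends to zero by bounded convergence. By the second bound in (21), the omitted region $|\phi|>K$ contributes at most $\|A\|_\infty^{2p}K^{-(1-1/p)}$. Letting $K\to\infty$, we find

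$$\limsup_n\mathbb E\rho^{2p}\le\limsup_n\mathbb E\int_{\mathcal H}\prod_lF(\omega_l),\qquad F=|\tilde g|Ae^{-\kappa V/2}.$$

In terms of the Fourier coefficients $F_s$, the inner integral equals

$$\sum_sF_s^{2p}\le\|F\|_1^{2p-2}\,\|F\|_2^2\le\Big(\int A^2e^{-\kappa V}\Big)^{p-1}\|A\|_\infty^2.$$

Since $\mathbb E\rho^2\le(\mathbb E\rho^{2p})^{1/p}$, letting $p\to\infty$ bounds the limit superior by $\int A^2e^{-\kappa V}$. Finally, $\kappa\to1$ as $\delta\to0$. This proves (14).

**Limits in $\alpha$.** For $R_2$, both limits follow from bounded convergence. For $R_1$, the choice $\tilde g=A$ gives
$$1-R_1\le\int A^2\,\mathbb E\eta^2=O(1/\alpha).$$
In the other direction, (21) with $p=2$ and Hölder's inequality give

$$R_1^2\le\|A\|_\infty^4\,\Big\|\exp\Big(-\tfrac12\operatorname{Var}\sum_{l=1}^4\eta(\omega_l)\Big)\Big\|_{L^3(\mathcal H)}.$$

Almost everywhere, the $|\omega_l|$ are distinct points of $(0,\pi)$, and the variance is then a positive multiple of $1/\alpha$. Hence $R_1\to0$ as $\alpha\to0$. $\square$

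## 5 Examples

### 5.1 Flat amplitude spectrum

Let $\|\nabla\mathbf w\|^2$ be the sum of squared differences between neighboring pooling weights, so that $n^2\|\nabla\mathbf w\|^2\to\operatorname{Tr}J$. Suppose $A=1$. In one dimension, $\eta$ is a scaled Brownian bridge, and

$$R_1\ge1-\lim_n\frac{\pi^2}{3N\|\nabla\mathbf w\|^2}.$$

In two dimensions, with $J$ a multiple of the identity,

$$R_2=\lim_n\ r^{-4\pi/(N\|\nabla\mathbf w\|^2)}.$$

The effective sample size for the filter's shape is thus $N\|\nabla\mathbf w\|^2$. At fixed $\|\mathbf w\|$ and $r$, doubling the pooling width requires four times as many spikes.

### 5.2 Prediction and recovery

The next bound holds at every size, including small filters and spectra with zeros.

**Proposition 1.** *Let $\mathbf k$ and $\mathbf g$ be supported on $|p|_\infty\le r$, with $|\tilde k|=|\tilde g|\le A_{\max}$ and $\tilde k(0)=\tilde g(0)$. For any common pooling weights, extended by zero to $\mathbb Z^D$,*

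$$\|C_{\mathbf k}-C_{\mathbf g}\|_F^2+\|b_{\mathbf k}-b_{\mathbf g}\|^2\le\pi^2D\,(A_{\max}^4+A_{\max}^2)\,r^2\|\nabla\mathbf w\|^2.$$

*Proof.* The function $\tilde k(\omega)\overline{\tilde k(\nu)}-\tilde g(\omega)\overline{\tilde g(\nu)}$ vanishes at $\omega=\nu$. Bernstein's inequality therefore bounds it by $2A_{\max}^2r|\omega-\nu|_1$. Likewise, $|\tilde k(\omega)-\tilde g(\omega)|\le2A_{\max}r|\omega|_1$. Insert these bounds into (3), and use $|\xi|_1^2\le\frac{\pi^2D}4\sum_{l=1}^D|1-e^{-i\xi_l}|^2$. $\square$

Under Assumption 1 and with $A_{\max}$ bounded, (5) shows that the two models differ by $O(r^2/n^2)$ nats per spike. A nearly optimal held-out likelihood therefore does not certify the shape of a fitted subunit. For fixed $r$, taking $\mathbf g$ to be the mirror image of $\mathbf k$ shows that $o(n^2)$ spikes cannot tell which way the filter faces.

### 5.3 Band-pass subunits

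Gabor-like filters have two spectral lobes. If the lobes are fully separated, their relative phase is much harder to recover than the phase of a filter with positive amplitude.

**Proposition 2.** *Suppose Assumption 1 holds with $r=\lfloor n^\gamma\rfloor$ and $0<\gamma<1/2$. Let $A\ge0$ be smooth, even and supported in $\Omega\cup(-\Omega)$, where $\Omega$ is a closed subset of the torus disjoint from $-\Omega$. Truncate to radius $r$ the even filter with transform $A$ and the odd filter with transform $i(\mathbf 1_\Omega-\mathbf 1_{-\Omega})A$. If $N$ is at most a fixed power of $n$, the total variation distance between the two laws of the data tends to zero.*

*Proof.* Both transforms are smooth, so truncation changes them by $O(n^{-\infty})$. Before truncation, the two kernels in (3) agree unless $\omega$ and $\nu$ lie in different lobes. In that case $\tilde w(\omega-\nu)=O(n^{-\infty})$ by (15). Both vectors $b$ are also $O(n^{-\infty})$, because $0\notin\Omega$. The claim follows from (5) and Pinsker's inequality. $\square$

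## 6 Conclusion

We found the limiting minimax learning curve for the filter of a widely pooled quadratic subunit with a positive amplitude spectrum. The curve is set by the gradient of the pooling weights, and a closed-form phase estimate approaches it. In terms of the stimulus dimension $d$, recovery takes of order $d^2$ spikes for one-dimensional stimuli and $d\log r$ for two-dimensional stimuli, although the model has $O(d)$ parameters in both cases.

The theorem is asymptotic and concerns the worst case over phases, and we have not tested it on simulated or recorded data. It covers one type of spatial filter, Gaussian white noise, and independent spike-triggered samples. Rectifying subunits can also reveal their phase through higher moments, and their learning curves remain to be determined.

## 7 Appendix

### 7.1 Noise in the Moment-based Estimate

**Lemma 2.** *Let $U=\frac12(z^\top Hz-\operatorname{Tr}H)+\beta^\top z$, where $z$ is standard Gaussian and $H$ is symmetric. If $\operatorname{Var}U=O(1)$ and $\|H\|_{\rm op}\to0$, then $\mathbb Ee^{sU}=\exp(s^2\operatorname{Var}U/2)+o(1)$ for each fixed $s\in\mathbb C$.*

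*Proof.* In an eigenbasis of $H$, with eigenvalues $\lambda_j$,

$$\log\mathbb Ee^{sU}=\sum_j\Big[-\tfrac12\log(1-s\lambda_j)-\tfrac12s\lambda_j+\frac{s^2\beta_j^2}{2(1-s\lambda_j)}\Big].$$

This equals $\frac{s^2}2\operatorname{Var}U+O(\|H\|_{\rm op}\operatorname{Var}U)$. $\square$

**Lemma 3.** *Suppose $d/N\to0$ and $\|\Sigma-I\|_{\rm op}\to0$. Uniformly over real symmetric $H$, the variable $U=\operatorname{Tr}H(\hat C-C)$ has mean zero and variance $(2+o(1))\|H\|_F^2/N$. If this variance is bounded, then $\mathbb Ee^{iU}=e^{-\operatorname{Var}U/2}+o(1)$.*

*Proof.* Put $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$, $H_0=\Sigma^{-1/2}H\Sigma^{-1/2}$ and $q=N-1-d$. Then $S_0$ is a standard Wishart matrix with $N-1$ degrees of freedom, and
$$U=\operatorname{Tr}H_0\big(I-(q-1)S_0^{-1}\big).$$
The formulas for the first two inverse Wishart moments [14] give

$$\mathbb EU=0,\qquad \operatorname{Var}U=\frac{2(\operatorname{Tr}H_0)^2+2(q-1)\|H_0\|_F^2}{q(q-3)}.$$

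Since $(\operatorname{Tr}H_0)^2\le d\|H_0\|_F^2$, the variance is as claimed.

Let $U_0=\operatorname{Tr}H_0(S_0/(N-1)-I)$, which has variance $2\|H_0\|_F^2/(N-1)$. If the Wishart scale matrix is changed to $I+tH_0$, the mean of $U$ becomes $\operatorname{Tr}H_0(I-(I+tH_0)^{-1})$. The score at $t=0$ is $(N-1)U_0/2$. Differentiating the mean at zero gives $\operatorname{Cov}(U,U_0)=\operatorname{Var}U_0$. Hence

$$\mathbb E(U-U_0)^2=\operatorname{Var}U-\operatorname{Var}U_0=o(\|H\|_F^2/N).$$

When the variance is bounded, $U_0$ is a centered Gaussian quadratic form of operator norm $O(N^{-1/2})$, so Lemma 2 applies. $\square$

### 7.2 Proof of Lemma 1

Fix $t\in\mathbb R^m$, and put $h_t=\sum_lt_lh_l$ and $v_t=\sum_lt_lv_l$. We compare the parameters $(\theta,c)$ and $(\theta+h_t,c+v_t)$.

**The prior is nearly invariant.** By (22) and condition 2, the squared Cameron–Martin norm of this shift is

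$$O\Big(\frac{\|\nabla h_t\|_2^2+r_0^{-2M}\|\nabla^{M+1}h_t\|_2^2}{\log^2r}+\frac{|v_t|^2}r\Big)=o(1).$$

So the shift changes the prior by $o(1)$ in total variation. Let $\mathcal L_t$ be the likelihood ratio of the data under the shifted and unshifted parameters. Then

$$\mathbb E\Psi(X,\theta)=\mathbb E\big[\Psi(X,\theta+h_t)\,\mathcal L_t\big]+o(1).\tag{24}$$

**The likelihood ratio is nearly that of a Gaussian shift.** All estimates in this step are conditional on $(\theta,c)$ and uniform in them. By (3) and (15), up to errors $O(n^{-\infty})$, the shift multiplies $\tilde b(\omega)$ by $e^{i(h_t(\omega)-v_t\cdot\omega)}$. This factor equals one near zero by condition 1, so $b$ changes by $O(n^{-\infty})$.

Similarly, $\tilde C(\nu+\xi,\nu)$ is multiplied by $e^{i(h_t(\nu+\xi)-h_t(\nu)-v_t\cdot\xi)}$. By condition 2, the change $\Delta_t$ in $C$ has kernel

$$\tilde\Delta_t(\nu+\xi,\nu)=i\,\tilde C(\nu+\xi,\nu)\;\xi\cdot(\nabla h_t(\nu)-v_t)+O\big(r^2|\xi|^2|\tilde w(\xi)|\big)+O(n^{-\infty}).$$

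By (16), the remainder has $L^2$ norm $O(r^2/n^2)=o(N^{-1/2})$. The leading term is linear in $t$. Replacing $A(\nu+\xi)$ by $A(\nu)$ changes its norm by $O(r/n^2)$. Thus (16) and condition 3 give

$$\frac N2\|\Delta_t\|_F^2\to|t|^2,\qquad \Big\|\Delta_t-\sum_lt_l\Delta_{e_l}\Big\|_F=o(N^{-1/2}),$$

where the $e_l$ are the coordinate vectors.

The kernel is also bounded by $O(r|\xi||\tilde w(\xi)|)+O(n^{-\infty})$. Schur's test and (16) yield
$$\|\Delta_t\|_{\rm op}=O(rn^{-1-D/2})=o(N^{-1/2}).$$
The second term in (4) is therefore negligible, even after summing over the $N$ spikes.

Let $U_t$ be $\log\mathcal L_t$ minus its mean, and let $U=(U_{e_1},\dots,U_{e_m})$. By (4),
$$\operatorname{Var}U_t\to|t|^2,\qquad \operatorname{Var}(U_t-t\cdot U)\to0.$$
Lemma 2 and $\mathbb E\mathcal L_t=1$ imply that $\log\mathcal L_t=U_t-|t|^2/2+o(1)$.

Put $\mathcal M_t=\exp(t\cdot U-|t|^2/2)$. By Lemma 2 again, $\mathbb E\mathcal L_t^2$, $\mathbb E\mathcal L_t\mathcal M_t$ and $\mathbb E\mathcal M_t^2$ all tend to $e^{|t|^2}$. Hence $\mathbb E(\mathcal L_t-\mathcal M_t)^2\to0$.

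**Averaging over the shift.** Let $t\sim\mathcal N(0,\sigma^2I_m)$. Define $\mathcal M_t'=\mathcal M_t\mathbf 1_{|U|\le K}$, which is at most $e^{K^2/2}$. For each $t$, the previous step, Cauchy–Schwarz and Chebyshev's inequality give

$$\limsup_n\mathbb E|\mathcal L_t-\mathcal M_t'|\le\min\big(1,\ \sqrt m\,e^{|t|^2/2}/K\big).$$

By the reverse Fatou lemma, $\limsup_n\mathbb E_t\mathbb E|\mathcal L_t-\mathcal M_t'|\to0$ as $K\to\infty$. We may therefore average (24) over $t$ and replace $\mathcal L_t$ by $\mathcal M_t'$, with an arbitrarily small limiting error.

For fixed $(X,\theta,c)$, weighting the law of $t$ by $\mathcal M_t'$ gives a multiple of a Gaussian with covariance $(1+\sigma^{-2})^{-1}I_m$. This Gaussian approaches a translate of $\mathcal N(0,I_m)$ in total variation as $\sigma\to\infty$, uniformly in its mean. The translation can be absorbed into $\vartheta$, so the hypothesis of the lemma gives

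$$\mathbb E_t\big[\Psi(X,\theta+h_t)\,\mathcal M_t'\big]\le\big(\Psi^*(X)+\varepsilon_\sigma\big)\,\mathbb E_t\mathcal M_t',$$

where $\varepsilon_\sigma\to0$ as $\sigma\to\infty$. Take expectations, replace $\mathcal M_t'$ by $\mathcal L_t$ on the right, and apply (24) to $\Psi^*+\varepsilon_\sigma$. Letting $n$, then $K$, then $\sigma$ tend to infinity proves the lemma. $\square$
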